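\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\bp}{{\bar p}}

\title{Approximating the Wasserstein Independence Statistic of Many Variables by Sparsifying the Product of the Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein independence test compares $n$ observations of $K$ variables with the product of their empirical marginals, which can have $n^K$ atoms. We show that this product can be replaced by $\tO(n\epsilon^{-\max\{2,p\}})$ of its atoms, whatever $K$ is, while changing the $p$-Wasserstein statistic by a factor of at most $1\pm\epsilon$. Here $p\ge1$ is fixed, the variables take values in arbitrary metric spaces, and their distances are combined by a fixed $\ell_q$ norm. The result is a randomized algorithm that approximates the statistic to {\it relative} error $\epsilon$ with $(Kn^2\epsilon^{-\max\{2,p\}})^{1+o(1)}$ arithmetic operations. For constant $\epsilon$, this is almost linear in the size of the distance matrices. For integer data of bounded range and fixed dimension, the time is almost linear in $n$. For two variables, one sparse distribution of the same size serves all $n!$ permutation replicates at once. The method also gives a fully polynomial randomized approximation scheme for quadratic optimal transport from a distribution with independent discrete coordinates to an explicitly listed one, a problem that is \#P-hard to solve exactly. The size bound in our general sparsification theorem is optimal up to logarithmic factors.
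\end{abstract}

\section{Introduction}
Optimal transport (OT) measures dependence by the work needed to move a joint distribution to the product of its marginals \cite{MS20,NSM21}. Let $(\X_t,d_t)$, $t=1,\dots,K$, be metric spaces, and fix $p,q\in[1,\infty)$. On $\X=\X_1\times\dots\times\X_K$, define
\begin{equation}\label{cost}
d(x,y)=\Big(\sum_{t=1}^K d_t(x_t,y_t)^q\Big)^{1/q},\qquad
T(\alpha,\beta)=\min_{\gamma}\int d(x,y)^p\,d\gamma(x,y),
\end{equation}
where $\gamma$ ranges over the couplings of $\alpha$ and $\beta$. Thus $T^{1/p}$ is the $p$-Wasserstein distance. Given $n$ observations in $\X$, with empirical distribution $\hpi$ and empirical marginals $\widehat\nu_1,\dots,\widehat\nu_K$, the independence statistic is
\begin{equation}\label{stat}
T_n=T(\widehat\nu_1\otimes\dots\otimes\widehat\nu_K,\ \hpi).
\end{equation}

Xie, Luo and Huo \cite{XLH23} raised the problem of computing (\ref{stat}). For $K=2$ they treat it as an OT problem between $n^2$ and $n$ atoms, and solve it exactly in time $\OO(n^5)$. With $K$ variables the cost matrix has $n^{K+1}$ entries, although the input consists of only $K$ distance matrices. Distance covariance and its kernel relatives take time $\OO(Kn^2)$ \cite{SRB07,PBSP18}. This leads to the question:
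\begin{center}\textit{Can the Wasserstein statistic be evaluated in about the time needed to read the distances?}\end{center}

An exact algorithm of this speed is not to be expected for general $K$, because the problem is \#P-hard. An error of $\epsilon$ times the largest cost is easy to obtain by sampling, but it does not suffice for a test. Under independence the statistic tends to zero, and a single outlier can make the largest cost arbitrarily large. We therefore ask for relative error, and we answer the question affirmatively in this sense. With
\[\bp=\max\{2,p\},\]
a randomized algorithm computes (\ref{stat}) within a factor $1\pm\epsilon$ in time $(Kn^2\epsilon^{-\bp})^{1+o(1)}$, for every data set and all metrics $d_t$.

The difficulty is cancellation. Two distant regions may carry exactly the same mass under both distributions. Any sampling error in these masses must then be transported over a long distance, and this can dominate the statistic. Hence some masses must be known exactly. The natural regions are the Voronoi cells of the observations, but their masses are hard to compute. We show that $\tO(n)$ boxes can take their place, with a loss that does not depend on $K$. The mass of a box is a product of $K$ marginal masses.

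\subsection{Related work}
\subsubsection{Exact algorithms}
For $K=2$, problem (\ref{stat}) is a semi-assignment problem. Besides the modified Hungarian algorithm \cite{XLH23}, the randomized algorithm of \cite{TN95} applies and takes time $\tO(n^{3.5})$. For polynomially bounded integer costs and fixed $K$, almost-linear minimum-cost flow \cite{CKL22,BCK23} gives $n^{K+1+o(1)}$. Ta\c{s}kesen et al.\ \cite{TSKN23} prove that OT from a product distribution is \#P-hard even when the target has two atoms, and they give a pseudo-polynomial algorithm for such targets. Their hardness of approximation concerns running times polynomial in $\log(1/\epsilon)$, whereas ours are polynomial in $1/\epsilon$.

\subsubsection{Approximation algorithms}
Stochastic dual ascent \cite{GCPB16} needs only samples from the source, and the Tensor Sinkhorn algorithm \cite{LPH22} exploits the product structure of the entropic problem. Their guarantees for the unregularized cost are additive. Geometric transportation algorithms such as \cite{FL20} achieve relative error in fixed dimension, but they take a list of all atoms as input.

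\subsubsection{Coresets}
Coresets for capacitated clustering preserve transport costs to relative error \cite{CL19,BCJ22,PSSW26,PSS26}. They are the closest precedent for our sampling step. We borrow from them the idea of sampling inside cells of known mass, and \cite{PSSW26} also analyzes such sampling through the dual problem. These constructions start from an explicit source, which here would cost $n^K$. They preserve the cost for all choices of centers, while we preserve it for a prescribed finite family. The exponent $\max\{2,p\}$ also occurs for unconstrained clustering \cite{CSS21}. Boxes have been used to cluster implicitly given database joins \cite{MPSW21}, in a setting without mass constraints.

\subsubsection{Independence criteria}
The statistical properties of (\ref{stat}) are studied in \cite{MS20,NSM21}; see \cite{CL25} for a survey. Estimators based on a subsample of the product are discussed in \cite{NSM21} as estimators of the population value. Our guarantee concerns the value of (\ref{stat}) on the given data.

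\subsection{Our contributions}
All results are for the costs (\ref{cost}) with fixed $p$ and $q$, and all algorithms are randomized. We construct a sparse substitute for a product distribution from its marginals alone, with a size independent of $K$ (Theorem \ref{sparse}). It gives the running time stated above (Theorem \ref{main}) and a permutation test of guaranteed level. For integer data in $[0,\Delta)^D$ with fixed $D$ and $\epsilon$, the time drops to $n^{1+o(1)}\log^{\OO(1)}\Delta$ (Theorem \ref{lowdim}). We extend the method to targets with arbitrary weights, and to all sources whose box probabilities can be computed (Theorem \ref{general}). Finally, we show that the size in Theorem \ref{sparse} cannot be improved in general by more than logarithmic factors (Theorem \ref{lower}).

\subsection{Organization}
Section \ref{pre} fixes the notation. Section \ref{alg} presents the sparsification algorithm and its complexity. Section \ref{test} applies it to the independence test. Section \ref{limits} gives lower bounds, and Section \ref{disc} discusses what remains open. Proofs are collected in the Appendix.

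\section{Preliminaries}\label{pre}
All distributions have finite support, $n\ge2$, and $0<\epsilon<1/2$. We write $\alpha(f)=\int f\,d\alpha$ and $d_\infty(x,y)=\max_t d_t(x_t,y_t)$, so that $d_\infty\le d\le Kd_\infty$. The letters $c,C$ denote positive constants that depend only on $p$ and $q$. The notation $\tO$ hides a power of the logarithm of its argument.

We count arithmetic operations and comparisons on real numbers. Evaluating a distance $d_t$, taking a fixed power, and drawing a uniform random number each cost one operation. We use the following solver \cite{BCK23}: a minimum-cost flow problem with $A$ arcs, and with integer demands, capacities and costs of absolute value at most $U$, can be solved deterministically in time $A^{1+o(1)}\log^2U$.

\begin{definition}[Box]
A box is a set $B=B_1\times\dots\times B_K$ with $B_t\subseteq\X_t$. If $\mu(B)>0$, then $\mu_B$ denotes $\mu$ conditioned on $B$.
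\end{definition}
If $\mu$ is a product distribution, so is $\mu_B$. Boxes of mass zero are always discarded.

\begin{definition}[$n$-sample]
An $n$-sample is a distribution $\frac1n\sum_{k=1}^n\delta_{y_k}$ with $y_k\in\X$. Repetitions are allowed.
\end{definition}

\begin{definition}[Sparsifier]
Let $\F$ be a family of distributions. A distribution $\tmu$ on the support of $\mu$ is an $\epsilon$-sparsifier of $\mu$ for $\F$ if
\[|T(\tmu,\rho)-T(\mu,\rho)|\le\epsilon\,T(\mu,\rho)\quad\text{for all }\rho\in\F.\]
\end{definition}

\begin{definition}[Quantization cost]
For a finite nonempty $Y\subseteq\X$, let $Q(Y)=\int d(x,Y)^p\,d\mu(x)$.
\end{definition}
Clearly $Q(Y)\le T(\mu,\rho)$ whenever $\rho$ is supported on $Y$.

\section{Sparsification algorithm}\label{alg}
In this section $\mu=\nu_1\otimes\dots\otimes\nu_K$, where each $\nu_t$ is a given distribution with at most $M$ atoms.

\subsection{Reference set}
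We first need a small set whose quantization cost is at most a constant times every transport cost of interest. For targets with equal weights, a random set works. Let $\operatorname{rad}(x)$ be the least radius of a closed $d$-ball around $x$ with $\mu$-mass at least $1/(2n)$. Radii of this kind are familiar from facility location \cite{MP03}.

\begin{proposition}\label{ref}
Every $n$-sample $\rho$ satisfies $\mu(\operatorname{rad}^p)\le3^pT(\mu,\rho)$. If $Y$ consists of $m=\lceil2n\ln(40n)\rceil$ independent draws from $\mu$, then with probability at least $0.95$ we have $Q(Y)\le9^pT(\mu,\rho)$ for all $n$-samples $\rho$.
\end{proposition}

\subsection{Partition into boxes}
Let $1\le|Y|\le m$, where $m\ge2$, and put $\ell=\lceil\log_2m\rceil$. We cut the space one variable at a time. Reference points close to a cut are kept on both sides. This device comes from Indyk's nearest-neighbor structures for $\ell_\infty$ and product metrics \cite{I01,I02}, and a related one is used for explainable clustering \cite{MS22}.

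\begin{proposition}\label{tree}
In time $\tO(Km(m+M))$, one can partition the support of $\mu$ into at most $2m$ boxes $B$, with labels $a_B\in Y$, such that
\[d_\infty(x,a_B)\le13\ell^2\,d_\infty(x,Y)\quad\text{for all }x\in B.\]
\end{proposition}

Passing from $d_\infty$ to $d$ could lose a power of $K$. For product distributions it does not. If two points of a box differ appreciably in many coordinates, then a random mixture of their coordinates is far from every point of $Y$. That mixture again has distribution $\mu$, so such pairs are paid for by $Q(Y)$.

\begin{proposition}[Dimension-free dispersion]\label{hybrid}
Choose a box $B$ of Proposition \ref{tree} with probability $\mu(B)$, and draw $X,X'$ independently from $\mu_B$. Then
\[\E\,d(X,X')^p\le C\ell^{3p}Q(Y).\]
\end{proposition}

\subsection{Two-atom samplers}
A box may contain rare, distant points that carry much of its cost. Ordinary importance sampling finds them, but it perturbs the total mass of the box. We avoid this by drawing probability distributions instead of weighted points.

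\begin{definition}[Sampler]
A sampler for $\mu_B$, with center $o_B\in\X$ and scale $g_B\ge0$, is a random probability distribution $\eta$ with at most two atoms such that $\E\eta=\mu_B$ and
\[\PP\big(|\eta|>(4+2u)g_B\big)\le2e^{-u}\quad\text{for all }u\ge0,\qquad\text{where }|\eta|^p=\int d(x,o_B)^p\,d\eta(x).\]
\end{definition}

\begin{proposition}\label{sampler}
For every atom $o_B$ of $\mu_B$, there is a sampler with center $o_B$ and scale satisfying $g_B^p\le C\int d(x,o_B)^pd\mu_B(x)$. After preprocessing in time $\OO(KM\log(2KM))$, the scale is known and each draw takes time $\OO(K\log(2KM))$.
\end{proposition}

Suppose that every cell of a partition has a sampler. Let $N\ge2$ be at least the number of cells, and set
\[\Gamma=\sum_B\mu(B)g_B^p,\qquad s_B=\max\big\{1,\lceil N\mu(B)g_B^p/\Gamma\rceil\big\},\]
with $s_B=1$ if $\Gamma=0$. Using independent draws $\eta_{B,i}$, define
\begin{equation}\label{tmu}
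\tmu=\sum_B\frac{\mu(B)}{s_B}\sum_{i=1}^{s_B}\eta_{B,i}.
\end{equation}
There are at most $2N$ draws and $4N$ atoms, and $\tmu(B)=\mu(B)$ for every cell. The next bound does not use the product structure.

\begin{proposition}[Sampling error]\label{error}
Let $\F$ be a family of at most $e^h$ distributions, each with at most $n$ atoms, and let $0<\delta\le1$. Then
\[\E\max_{\rho\in\F}\Big(|T(\tmu,\rho)-T(\mu,\rho)|-\delta T(\mu,\rho)\Big)_+\le C\delta\,\Gamma,\]
provided that
\begin{equation}\label{N}
N\ge\delta^{-\bp}\,\big(h+n\ln(nN)\big)\ln^pN.
\end{equation}
\end{proposition}

\subsection{The algorithm and its computational complexity}
Algorithm \ref{A} combines these steps. The constant $c_0>0$ depends only on $p$ and $q$.

\begin{algorithm}[ht]
\caption{Sparsification of a product distribution}\label{A}
\KwIn{the marginals $\nu_1,\dots,\nu_K$, and $n$, $h\ge0$, $\epsilon$}
\nl Draw a reference set $Y$ of $m=\lceil2n\ln(40n)\rceil$ points from $\mu$\;
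\nl Build the boxes of Proposition \ref{tree} and compute their masses\;
\nl In each box, draw $o_B\sim\mu_B$ and prepare the sampler of Proposition \ref{sampler}\;
\nl Set $\delta=c_0\epsilon/\ell^{3p}$, and let $N$ be the least integer $N\ge2m$ that satisfies (\ref{N})\;
\nl Return the distribution $\tmu$ in (\ref{tmu})\;
\end{algorithm}

\begin{theorem}[Sparsification]\label{sparse}
Algorithm \ref{A} returns a distribution with $\tO((n+h)\epsilon^{-\bp})$ atoms, in time
\[\tO\big(K(n^2+nM+(n+h)\epsilon^{-\bp})\big).\]
For every family $\F$ of at most $e^h$ $n$-samples, fixed in advance, the output is an $\epsilon$-sparsifier of $\mu$ for $\F$ with probability at least $0.9$.
\end{theorem}

The bound on the number of atoms does not depend on $K$, on $M$, or on the metrics. The algorithm does not see $\F$.

\subsection{Solving more general OT problems}
Equal target weights were used only to choose the reference set. Independence was used to compute with boxes and to remove the dependence on $K$. Both assumptions can be relaxed.

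\begin{theorem}\label{general}
Let $\rho$ be a given distribution with $n$ atoms and arbitrary weights. In each case below, one can construct, with probability at least $0.9$, an $\epsilon$-sparsifier of $\mu$ for $\{\rho\}$, and hence compute $T(\mu,\rho)$ within a factor $1\pm\epsilon$. The number of operations is polynomial in $n,K,M,1/\epsilon$.
\begin{enumerate}
\item[(a)] The source $\mu$ is a product of $K$ given distributions with at most $M$ atoms each. The sparsifier has $\tO(n\epsilon^{-\bp})$ atoms.
\item[(b)] The source $\mu$ is any distribution on a given product of $K$ sets of size at most $M$, and an oracle returns the exact mass of any box in one operation. The sparsifier has $\tO(n(K^p/\epsilon)^{\bp})$ atoms.
\end{enumerate}
In case (a), for scalar coordinates, rational data and squared Euclidean cost, this gives a fully polynomial randomized approximation scheme in the bit model.
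\end{theorem}

The last statement covers the \#P-hard problem of \cite{TSKN23}, with any number of target atoms. Case (b) covers Markov chains and explicit mixtures of product distributions. In particular, it covers the empirical null distribution for conditional independence given a discrete variable.

\section{Application to the independence test}\label{test}
Now $\mu=\widehat\nu_1\otimes\dots\otimes\widehat\nu_K$ and $M\le n$. After sparsification, the cost matrix has $\tO(n^2\epsilon^{-\bp})$ entries. The following proposition allows us to round it to small integers, however widely the distances vary.

\begin{proposition}\label{trunc}
In time $\tO(Kn^2)$, one can either certify that $T_n=0$ or find $r_*>0$ with two properties: $T_n\ge r_*^p/n^2$, and $T_n$ is unchanged when every $d_t$ is replaced by $\min\{d_t,Kn^2r_*\}$.
\end{proposition}

\begin{theorem}[Arbitrary metrics]\label{main}
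Fix $p,q\in[1,\infty)$. For any $n$ observations of $K$ variables with values in metric spaces, one can compute in time $(Kn^2\epsilon^{-\bp})^{1+o(1)}$ a number $\widehat T$ such that $|\widehat T-T_n|\le\epsilon T_n$ with probability at least $0.9$.
\end{theorem}

For the statistic of \cite{XLH23}, where $K=2$ and $p=q=1$, the time is $(n^2/\epsilon^2)^{1+o(1)}$. This is polynomially less than the size $n^3$ of its cost matrix whenever $\epsilon\ge n^{-a}$ for a fixed $a<1/2$. In fixed dimension, the distance matrices need not be formed.

\begin{theorem}[Fixed dimension]\label{lowdim}
Let each $\X_t$ be $\mathbb{R}^{D_t}$ with a fixed norm, and let $D=\sum_tD_t$ be fixed. If the observations have integer coordinates in $[0,\Delta)$, $\Delta\ge2$, then the guarantee of Theorem \ref{main} can be achieved in time $(n\epsilon^{-\bp-D})^{1+o(1)}\log^{\OO(1)}\Delta$.
\end{theorem}

\textbf{The permutation test.} Form $J$ replicates of the data by permuting each of its $K$ columns independently and uniformly. Let $T^{(0)}=T_n$, and let $T^{(1)},\dots,T^{(J)}$ be the statistics of the replicates. Estimate each $T^{(j)}$ by the median $\widehat T^{(j)}$ of $\OO(\log((J+1)/\beta))$ independent runs of the algorithm. Put
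\[\widehat P=\frac{1+\#\{j\ge1:\widehat T^{(j)}\ge\widehat T^{(0)}\}}{J+1},\qquad
P(\lambda)=\frac{1+\#\{j\ge1:T^{(j)}\ge\lambda T^{(0)}\}}{J+1}.\]
If the observations are i.i.d.\ with mutually independent coordinates, the $J+1$ data arrays are exchangeable, and so are the estimates. Hence $\PP(\widehat P\le\alpha)\le\alpha$ for every $\alpha$: the approximation does not affect the validity of the test. For arbitrary data, all estimates are accurate with probability at least $1-\beta$, and then
\[P\Big(\frac{1+\epsilon}{1-\epsilon}\Big)\le\widehat P\le P\Big(\frac{1-\epsilon}{1+\epsilon}\Big).\]
Thus the approximate test rejects whenever the exact test rejects with a multiplicative margin of $(1+\epsilon)/(1-\epsilon)$.

\textbf{All replicates at once.} The replicates share their marginals, and there are at most $(n!)^K$ of them. Apply Theorem \ref{sparse} with $h=Kn\ln n$. With probability at least $0.9$, a single distribution on $\tO(Kn\epsilon^{-\bp})$ atoms preserves the statistic of every replicate within a factor $1\pm\epsilon$. It therefore preserves every quantile of the full permutation distribution.

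\section{Lower bounds}\label{limits}
The size in Theorem \ref{sparse} is optimal up to logarithmic factors, including the change of exponent at $p=2$.

\begin{theorem}\label{lower}
For every $p\ge1$ there is $c>0$ with the following property. If $\epsilon<c$ and $n\ge\epsilon^{-p}$, then there are a finite metric space, a distribution $\mu$ on it, and a family $\F$ of $n$-samples with $\ln|\F|=\OO(n\ln(1/\epsilon))$, such that every $\epsilon$-sparsifier of $\mu$ for $\F$ has at least $cn\epsilon^{-\bp}$ atoms.
\end{theorem}

This bound concerns general families, and we do not claim it for the family of permutation replicates. Two further limits follow from known results by short reductions. The second is a variant of the hardness in \cite{TSKN23}.

\begin{proposition}\label{hard}
Let $p=q=1$.
\begin{enumerate}
\item[(a)] For $K=2$ and arbitrary metrics, no randomized algorithm approximates $T_n$ within a constant factor in time $o(n^2)$.
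\item[(b)] If $K$ is part of the input, computing $T_n$ exactly is \#P-hard, even for $n=2$ and scalar integer variables.
\end{enumerate}
\end{proposition}

\section{Discussion}\label{disc}
At any fixed relative accuracy, the Wasserstein independence statistic costs about as much as reading the distance matrices, for any number of variables. The results do not give a faster exact algorithm. Against local alternatives, the relevant changes in the statistic may be a vanishing fraction of its value, and $\epsilon$ must then decrease with $n$. It is open whether, for two variables and $p\le2$, the time $n^2\epsilon^{-2}$ can be reduced to about $n^2+n\epsilon^{-2}$. We have not optimized the logarithmic factors, and we make no claim about practical running times.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{ref}}
\begin{proof}
An optimal coupling with $\rho=\frac1n\sum_k\delta_{y_k}$ splits $\mu$ as $\frac1n\sum_k\mu_k$, where each $\mu_k$ is a distribution. With $\tau_k^p=\int d(x,y_k)^pd\mu_k$, we have $T(\mu,\rho)=\frac1n\sum_k\tau_k^p$. By Markov's inequality, the closed ball of radius $2\tau_k$ around $y_k$ has $\mu$-mass at least $1/(2n)$. Hence $\operatorname{rad}(x)\le d(x,y_k)+2\tau_k$ for all $x$. Minkowski's inequality gives $\mu_k(\operatorname{rad}^p)\le(3\tau_k)^p$, and averaging over $k$ proves the first claim.

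Scan the atoms $x$ of $\mu$ in increasing order of $\operatorname{rad}(x)$. Keep the ball of radius $\operatorname{rad}(x)$ around $x$ if it is disjoint from all balls kept so far. At most $2n$ balls are kept. The set $Y$ meets all of them with probability at least $1-2ne^{-m/(2n)}\ge0.95$. The ball of any atom $x$ meets a kept ball of radius at most $\operatorname{rad}(x)$. On this event, therefore, $d(x,Y)\le3\operatorname{rad}(x)$ for all atoms $x$.
\end{proof}

\subsection{Proof of Proposition \ref{tree}}
\begin{proof}
Put $\theta=1/\ell$ and $J=2\ell^2+1$. We build a binary tree whose nodes are pairs $(B,S)$, where $B$ is a box and $\emptyset\ne S\subseteq Y$. The root consists of the support of $\mu$ and $Y$. If $|S|=1$, the node is a leaf and the point of $S$ is its label.

Otherwise, fix $u\in S$ and let $\Lambda=\max_{y\in S}d_\infty(u,y)>0$. Choose a coordinate $t$ in which this maximum is attained. Set $\chi(x)=d_t(x_t,u_t)$ and $w=\Lambda/J$. Let $L_j$, $G_j$ and $R_j$ count the points of $S$ with
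\[\chi\le jw,\qquad jw<\chi<(j+1)w,\qquad \chi\ge(j+1)w,\]
respectively. For $0\le j<J$, both $L_j$ and $R_j$ are at least $1$.

If $G_j>\theta\min\{L_j,R_j\}$, then $L_{j+1}>(1+\theta)L_j$ or $R_{j-1}>(1+\theta)R_j$. Both sequences are monotone, and $(1+\theta)^{\ell^2}\ge2^\ell\ge m$. Each alternative therefore occurs at most $\ell^2$ times. So some $0\le j<J$ satisfies $G_j\le\theta\min\{L_j,R_j\}$. For this $j$, create the children
\[\big(B\cap\{\chi\le(j+\tfrac12)w\},\ S\cap\{\chi<(j+1)w\}\big),\qquad
\big(B\cap\{\chi>(j+\tfrac12)w\},\ S\cap\{\chi>jw\}\big).\]
Their reference sets are nonempty and strictly smaller than $S$.

To count the leaves, drop the index $j$ and assume by symmetry that $L\le R$. By convexity and $G\le\theta L$,
\[(L+G+R)^{1+\theta}-(G+R)^{1+\theta}\ge(1+\theta)L(G+R)^\theta\ge(L+G)^{1+\theta}.\]
Thus a split does not increase the sum of $|S|^{1+\theta}$ over the current leaves. There are at most $m^{1+\theta}\le2m$ leaves. Each node takes time $\tO(K(m+M))$.

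Let $x$ lie in a leaf with label $a$, and let $y\in Y$ minimize $d_\infty(x,y)$. If $y=a$, we are done. Otherwise, consider the node on the path of $x$ at which $y$ is dropped. There $d_\infty(x,y)\ge|\chi(x)-\chi(y)|\ge w/2$. Both $a$ and $y$ belong to the set $S$ of this node, so $d_\infty(a,y)\le2\Lambda\le4Jd_\infty(x,y)$. The claim follows from $4J+1\le13\ell^2$.
\end{proof}

\subsection{Proof of Proposition \ref{hybrid}}
\begin{proof}
Form $Z$ by taking each $Z_t$ from $X_t$ or $X'_t$ according to an independent fair coin. Since $\mu_B$ is a product distribution, $Z$ has law $\mu_B$ given $B$. Hence $X$, $X'$ and $Z$ all have law $\mu$.

Condition on $X$ and $X'$. Put $b_t=d_t(X_t,X'_t)^q$ and $b=\sum_tb_t=d(X,X')^q$. Suppose that $b>8\ln(2m)\max_tb_t$. For a fixed $y\in Y$, one of $X_t,X'_t$ is at distance at least $d_t(X_t,X'_t)/2$ from $y_t$. Therefore $d(Z,y)^q\ge2^{-q}\sum_tb_t\xi_t$, with independent fair bits $\xi_t$. Hoeffding's inequality gives
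\[\PP\Big(\sum_tb_t\xi_t\le\frac b4\Big)\le\exp\Big(-\frac{b}{8\max_tb_t}\Big)\le\frac1{2m}.\]
By a union bound over $Y$, we have $d(Z,Y)\ge d(X,X')/8$ with probability at least $1/2$. If the supposition fails, then $d(X,X')\le8\ln(2m)\,d_\infty(X,X')$. In both cases,
\[d(X,X')^p\le\big(8\ln(2m)\big)^pd_\infty(X,X')^p+2\cdot8^p\,\E\big[d(Z,Y)^p\mid X,X'\big].\]
Proposition \ref{tree} gives $d_\infty(X,X')\le13\ell^2(d(X,Y)+d(X',Y))$. Taking expectations finishes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{sampler}}
\begin{proof}
Write $o=o_B$, $\sigma(x)=d_\infty(x,o)$ and $r^p=\mu_B(\sigma^p)$. If $r=0$, take $\eta=\delta_o$ and $g_B=0$. Assume $r>0$. Let $I=\{\sigma\le r\}$, which is a box containing $o$, and let $\gamma=\int_{I^c}\sigma^pd\mu_B\le r^p$.

Draw $X$ from $\mu_B$ conditioned on $I$. If $\gamma=0$, take $\eta=\delta_X$. Otherwise, independently draw $U\notin I$ with $\PP(U=x)=\mu_B(\{x\})\sigma(x)^p/\gamma$, and take
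\[\eta=(1-\tau)\delta_X+\tau\delta_U,\qquad\tau=\gamma/\sigma(U)^p\le(r/\sigma(U))^p<1.\]
Then $\E[\tau\delta_U]$ is the restriction of $\mu_B$ to $I^c$, and $\E[1-\tau]=\mu_B(I)$. Hence $\E\eta=\mu_B$.

{\it Implementation.} Sort all pairs $(t,z)$, where $z$ is an atom in $B_t$, by $d_t(z,o_t)$, breaking ties in a fixed way. Consider the event that $(t,z)$ is the last of the pairs $(1,x_1),\dots,(K,x_K)$ in this order. This event is a box: it fixes $x_t=z$ and restricts every other coordinate to an initial segment. On it, $\sigma=d_t(z,o_t)$. One sweep through the sorted list computes the probabilities of all these events, and so gives $r$ and $\gamma$. To draw $U$, first draw its event, and then draw the other coordinates by binary search.

{\it Scale.} Let $W_t=d_t(Z_t,o_t)$ with $Z\sim\mu_B$. These variables are independent. Define
\[V=\sum_t\min\{W_t,r\}^q,\qquad g_B^q=r^q+\E V.\]
The scale is computed from the marginals in time $\OO(KM)$. If $\E V\le8r^q$, then $g_B\le9r$, and $r^p\le\E\,d(Z,o)^p$. Otherwise, $\operatorname{Var}V\le r^q\E V$ and Chebyshev's inequality show that $d(Z,o)^q\ge V\ge\E V/2$ with probability at least $1/2$. In both cases, $g_B^p\le C\,\E\,d(Z,o)^p$.

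{\it Tail bound.} We have $|\eta|\le d(X,o)+\tau^{1/p}d(U,o)$. We claim that each term is stochastically dominated by $(r^q+V)^{1/q}$. For the first term, the coordinates are independent, and $W_t$ conditioned on $W_t\le r$ is dominated by $\min\{W_t,r\}$.

For the second term, condition on the event of $U$, and write $\sigma=\sigma(U)>r$. One coordinate has distance $\sigma$. The others are independent and are dominated by $\min\{W_t,\sigma\}$. The claim follows because $\tau^{1/p}\le r/\sigma$ and $(r/\sigma)\min\{W_t,\sigma\}\le\min\{W_t,r\}$.

Finally, $e^x\le1+2x$ on $[0,1]$ gives $\E e^{V/r^q}\le e^{2\E V/r^q}$. So $V\le2\E V+ur^q$, except with probability at most $e^{-u}$. In that case $(r^q+V)^{1/q}\le(2+u)g_B$. A union bound over the two terms completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{error}}
\begin{proof}
We compare the dual problems for the costs $d^p$ and $(1+\delta)d^p$. Their difference supplies a negative drift that absorbs the variance, as in offset Rademacher bounds \cite{LRS15}. If $g_B=0$, the sampler of $B$ is the point mass at $o_B$. In particular, $\Gamma=0$ implies $\tmu=\mu$, so assume $\Gamma>0$.

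{\it Step 1: duality.} For $\rho=\sum_k\rho_k\delta_{y_k}$ and a vector $\phi$, put
\[f(x)=\min_k\{d(x,y_k)^p-\phi_k\},\qquad f^+(x)=\min_k\{(1+\delta)d(x,y_k)^p-\phi_k\}.\]
By linear programming duality, $T(\alpha,\rho)=\max_\phi\{\alpha(f)+\sum_k\rho_k\phi_k\}$. The same formula with $f^+$ gives $(1+\delta)T(\alpha,\rho)$. Thus, if $\phi$ is optimal for $T(\alpha,\rho)$, then for every $\beta$,
\begin{equation}\label{dual}
T(\alpha,\rho)-(1+\delta)T(\beta,\rho)\le\alpha(f)-\beta(f^+).
\end{equation}
We may take a basic optimal dual solution with $\phi_1=0$. Its tight constraints contain a spanning tree of the transportation graph. So $\phi$ is determined by at most $n-1$ equations of the form
\begin{equation}\label{basic}
\phi_k-\phi_l=d(x,y_k)^p-d(x,y_l)^p,
\end{equation}
where the points $x$ are atoms of $\alpha$.

{\it Step 2: symmetrization.} Write $\tmu=\sum_i\omega_i\eta_i$, and let $\tmu'=\sum_i\omega_i\eta'_i$ be an independent copy. Let $\Phi$ consist of all pairs $(\rho,\phi)$ with $\rho\in\F$ in which $\phi$ is determined by $\phi_1=0$ and equations (\ref{basic}) at atoms of $\tmu+\tmu'$. For each $\rho$, add one fixed optimal $\phi$ for $T(\mu,\rho)$. Then $|\Phi|\le e^h((8Nn^2)^n+1)$. Define
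\[\Xi=\max_{(\rho,\phi)\in\Phi}\big(\tmu(f)-\tmu'(f^+)\big)_+.\]
The quantity $|T(\tmu,\rho)-T(\mu,\rho)|-\delta T(\mu,\rho)$ is at most the left side of (\ref{dual}) for one of the choices $(\alpha,\beta)=(\tmu,\mu)$ and $(\alpha,\beta)=(\mu,\tmu)$. In both choices, the optimal $\phi$ belongs to $\Phi$ and does not depend on $\tmu'$. Replace $\mu$ by $\E[\tmu'\mid\tmu]$ on the right side of (\ref{dual}). By the symmetry between the two copies, the expectation in the proposition is at most $2\E\Xi$.

Now condition on the unordered pairs $\{\eta_i,\eta'_i\}$. This fixes $\Phi$ and the numbers $R_i=|\eta_i|+|\eta'_i|$. The orders within the pairs are independent and uniform.

{\it Step 3: one pair.} Fix $(\rho,\phi)$ and one pair, and drop the index $i$. Up to its weight, the pair contributes either
\[u=\eta(f)-\eta'(f^+)\quad\text{or}\quad u'=\eta'(f)-\eta(f^+),\]
with equal probability. Label the pair so that $u\ge u'$. Put $c_1=p2^{p-1}$ and $c_2=1/(16c_1^{\bp})$. We claim that, for $\kappa\ge0$,
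\begin{equation}\label{mgf}
\kappa R^p\le c_2\delta^{\bp-1}\quad\Longrightarrow\quad\tfrac12(e^{\kappa u}+e^{\kappa u'})\le e^{\kappa\delta R^p}.
\end{equation}
This is clear if $u\le0$, so let $u>0$.

Let $y(x')$ be a target atom attaining the minimum in $f^+(x')$. Set $L^p=\int d(x',y(x'))^pd\eta'(x')$ and $v=\delta L^p$. For all $x$ and $x'$,
\[f(x)-f^+(x')\le d(x,y(x'))^p-(1+\delta)d(x',y(x'))^p.\]
Integrate against $\eta\otimes\eta'$ and apply Minkowski's inequality to obtain $u+v\le(L+R)^p-L^p$. In particular, $R>0$. Taking $x=x'$ instead gives $\eta'(f^+-f)\ge v$. Since $f^+\ge f$, it follows that $u'\le-u-v$.

With $A=\max\{L,R\}$, we have $u+v\le c_1RA^{p-1}$. If $L\ge R$, this gives $\delta L^p\le c_1RL^{p-1}$. Hence $1\le A/R\le c_1/\delta$ in every case, and
\[u+v\le c_1^p\delta^{1-p}R^p,\qquad
u^2\le c_1^2R^pA^p(A/R)^{p-2}\le c_1^{\bp}\delta^{2-\bp}R^pA^p.\]
Under the hypothesis of (\ref{mgf}), these bounds yield
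\[\kappa(u+v)\le1,\qquad\kappa u^2\le\frac{\delta A^p}{16}\le\frac{v+\delta R^p}{16}.\]
Consequently,
\[\tfrac12(e^{\kappa u}+e^{\kappa u'})\le\cosh(\kappa u)-\tfrac12\big(e^{-\kappa u}-e^{-\kappa(u+v)}\big)\le1+\kappa^2u^2-\frac{\kappa v}{2e}\le1+\kappa\delta R^p.\]
This proves (\ref{mgf}).

{\it Step 4: all pairs.} If all $R_i$ vanish, then $\Xi=0$. Otherwise, put $\lambda=c_2\delta^{\bp-1}/\max_i\omega_iR_i^p$, and apply (\ref{mgf}) with $\kappa=\lambda\omega_i$. By independence, the conditional expectation of $e^{\lambda\Xi}$ is at most $(1+|\Phi|)\exp(\lambda\delta\sum_i\omega_iR_i^p)$. Jensen's inequality gives
\[\E\Xi\le\delta\,\E\sum_i\omega_iR_i^p+C\delta^{1-\bp}\big(h+n\ln(nN)\big)\,\E\max_i\omega_iR_i^p.\]
For a draw from a cell $B$ with $g_B>0$, the ratio $R_i/g_B$ has a uniformly exponential tail, and $\omega_ig_B^p\le\Gamma/N$. There are at most $2N$ pairs. Therefore $\E\sum_i\omega_iR_i^p\le C\Gamma$ and $\E\max_i\omega_iR_i^p\le C\Gamma(\ln^pN)/N$. By (\ref{N}), we conclude that $\E\Xi\le C\delta\Gamma$.
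\end{proof}

\subsection{Proof of Theorem \ref{sparse}}
\begin{proof}
Condition on a set $Y$ for which the conclusion of Proposition \ref{ref} holds. The centers $o_B$ are drawn from $\mu_B$, so Propositions \ref{hybrid} and \ref{sampler} give $\E\Gamma\le C\ell^{3p}Q(Y)$. Apply Proposition \ref{error} conditionally on the centers, average over them, and use Markov's inequality. With probability at least $0.95$, every $\rho\in\F$ satisfies
\begin{equation}\label{final}
|T(\tmu,\rho)-T(\mu,\rho)|\le\delta T(\mu,\rho)+C\delta\ell^{3p}Q(Y).
\end{equation}
Since $Q(Y)\le9^pT(\mu,\rho)$, the right side is at most $\epsilon T(\mu,\rho)$ when $c_0$ is small enough. The total failure probability is at most $0.1$.

The least admissible $N$ is $\tO((n+h)\epsilon^{-\bp})$. The partition takes time $\tO(Kn(n+M))$, the preparation of the samplers takes time $\tO(KnM)$, and the draws take time $\OO(KN\log(2KM))$.
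\end{proof}

\subsection{Proof of Theorem \ref{general}}
\begin{proof}
Let $Y$ be the support of $\rho$, and take $m=n$ and $h=0$. Then $Q(Y)\le T(\mu,\rho)$. In case (a), run the remaining steps of Algorithm \ref{A} and use (\ref{final}).

In case (b), build the partition on the given product set. Its construction uses only the metrics and $Y$. Draw $o_B\sim\mu_B$, and define $r=r_B$ and $\eta$ as in the proof of Proposition \ref{sampler}. The proof that $\E\eta=\mu_B$ did not use independence. All events needed to draw $\eta$ are boxes, and the oracle lets us sample from $\mu$ conditioned on a box, one coordinate at a time. Since $d\le Kd_\infty$, we always have $|\eta|\le2Kr_B$. Thus $g_B=Kr_B$ is a valid scale. Proposition \ref{tree} gives $\E\Gamma\le(26K\ell^2)^pQ(Y)$. Now apply Proposition \ref{error} with $\delta=c\epsilon/(K\ell^2)^p$, and use Markov's inequality.

In both cases, Orlin's strongly polynomial minimum-cost flow algorithm \cite{O93} computes $T(\tmu,\rho)$ exactly.

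Finally, consider case (a) with rational scalar data and $p=q=2$. The cut positions, box masses, values $r_B^2$ and $g_B^2$, sampling probabilities, weights and costs are all rationals of polynomial length. No square root is needed, since $\sigma\le r$ can be tested by squaring. Draws with rational probabilities can be made with polynomially many fair bits, with a total failure probability below $0.05$. Together with the probability $0.95$ in (\ref{final}), this proves the claim for the bit model.
\end{proof}

\subsection{Proof of Proposition \ref{trunc}}
\begin{proof}
For $r\ge0$, join two observed values of variable $t$ if their distance is at most $r$. Products of the resulting connected components are called $r$-cells. Call $r$ balanced if $\mu$ and $\hpi$ agree on all $r$-cells. This property is preserved when $r$ increases. It can change only at an edge length of one of the $K$ minimum spanning trees, which take time $\OO(Kn^2)$ to compute.

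To test the property, it suffices to compare the masses of the at most $n$ cells occupied by $\hpi$, because these masses sum to one. Binary search therefore finds the least balanced value $r_*$ in the stated time. If $r_*=0$, then $\mu=\hpi$ and $T_n=0$. Assume $r_*>0$.

Choose $r<r_*$ so close to $r_*$ that distinct $r$-cells are at distance at least $r_*$. Let $t\ge2$ be the first index for which the component labels of the first $t$ variables have different joint laws under $\mu$ and $\hpi$. Under $\mu$, this law is the product of the $\hpi$-law of the first $t-1$ labels and the law of label $t$. The masses of both laws are thus multiples of $1/n^2$. Every coupling moves mass at least $1/n^2$ between different $r$-cells, and so $T_n\ge r_*^p/n^2$.

Put $R=Kn^2r_*$, and let $d'\le d$ be the metric obtained by truncating each $d_t$ at $R$. At most $n$ of the $r_*$-cells have positive mass, and each has diameter less than $Knr_*$. Take an optimal coupling for $d'$. Its flow between $r_*$-cells is a circulation, because $r_*$ is balanced.

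Suppose that the coupling uses a pair with $d'\ge R$. This pair joins different cells, so it lies on a directed cycle of at most $n$ used pairs between cells. Remove a small equal mass from these pairs, and match the freed sources and targets within their cells. The new cost per unit is less than $n(Knr_*)^p\le R^p$, which contradicts optimality. Hence $d'<R$, and thus $d'=d$, on every used pair. The two optimal values coincide.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
Apply Proposition \ref{trunc}. If $T_n=0$, return zero. Otherwise, truncate the metrics, so that all costs are at most $(K^2n^2r_*)^p$. Apply Theorem \ref{sparse} with $\F=\{\hpi\}$, $h=0$ and accuracy $\epsilon/2$. Forming the cost matrix between $\tmu$ and $\hpi$ takes time $\tO(Kn^2\epsilon^{-\bp})$.

Round the costs to multiples of $\epsilon r_*^p/(4n^2)$. This changes the optimal value by at most $\epsilon T_n/4$. Next, changing the source by $\zeta$ in total variation changes the optimal value by at most $\zeta$ times the largest cost. We can therefore round $\tmu$ to a distribution whose common denominator is a multiple of $n$ and is polynomial in $nK/\epsilon$, with a further error of at most $\epsilon T_n/4$.

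After scaling, we have a flow problem with $\tO(n^2\epsilon^{-\bp})$ arcs and integer data polynomial in $nK/\epsilon$. The solver of Section \ref{pre} finishes within the stated time.
\end{proof}

\subsection{Proof of Theorem \ref{lowdim}}
\begin{proof}
In this proof, constants may also depend on $D$ and on the norms. We may assume that $\Delta$ is a power of two. As in the proof of Proposition \ref{trunc}, we test whether $\mu=\hpi$, which now takes time $\tO(n)$ by sorting. If they differ, then $T_n\ge c/n^2$.

Start with $[0,\Delta)^D$. Split a dyadic cube $B$ of side greater than one into its $2^D$ children if the concentric cube $3B$ has mass at least $1/(2n)$. At most $2n\cdot3^D$ cubes are split at each level, so there are $\OO(n\log\Delta)$ leaves. Range trees on the $K$ marginals give the mass of a cube, and a draw from $\mu_B$, in time $\log^{\OO(1)}n$.

For each leaf, use the sampler $\eta=\delta_X$ with $X\sim\mu_B$. A leaf of side one contains one lattice point, which we take as its center, with scale zero. For any other leaf, take any of its points as the center and its diameter as the scale. Such a leaf has $\mu(3B)<1/(2n)$, so $g_B\le C\operatorname{rad}(x)$ for all $x\in B$. Proposition \ref{ref} gives $\Gamma\le CT_n$. By Proposition \ref{error} with $\delta=c\epsilon$, we obtain an $(\epsilon/2)$-sparsifier for $\{\hpi\}$ with probability at least $0.9$. The sparsifier and $\hpi$ together have $P=\tO(n\epsilon^{-\bp}\log\Delta)$ distinct atoms.

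Build a well-separated pair decomposition of these points \cite{CK95}. In time $\tO(P\epsilon^{-D})$, it gives a binary tree on the points and $\OO(P\epsilon^{-D})$ pairs of disjoint subtrees. Every two distinct points are separated by exactly one pair. Each subtree in a pair has diameter at most $c\epsilon$ times the distance between the two subtrees.

Make an upward and a downward copy of the tree, with arcs of cost zero. For each pair, join the upward copy of either subtree to the downward copy of the other, at the cost $d^p$ of two representative points. Also join the two copies of each leaf at cost zero. Place $\tmu$ on the upward leaves and $\hpi$ on the downward leaves. The unique path from $x$ to $y$ has cost within a factor $1\pm\epsilon/8$ of $d(x,y)^p$, if $c$ is small enough. Round as in the proof of Theorem \ref{main}, now to integers polynomial in $n\Delta/\epsilon$ and with total error at most $\epsilon T_n/4$, and apply the flow solver.
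\end{proof}

\subsection{Proof of Theorem \ref{lower}}
\begin{proof}
In both constructions, $\mu$ is uniform on $nL$ source points, divided into $n$ groups of size $L$.

{\it The bound $n\epsilon^{-2}$.} This is a standard discrepancy argument. Let $L$ be the largest power of two strictly below $1/(128\epsilon^2)$, and let $H$ be an $L\times L$ Hadamard matrix. Give each group $2L$ possible targets $y_{j,\pm}$, with $d(x,y_{j,\pm})^p=(3\pm H_{jx})/2$ for the sources $x$ of that group. All other distances between distinct points equal $2$. This is a metric, since all nonzero distances lie in $[1,2]$.

Let $\F$ consist of the $n$-samples with one target in each group. The target of a source's own group is a nearest target. Sending every source there is feasible for $\mu$, and it gives a lower bound on the cost for any $\tmu$. In particular, $T(\mu,\rho)\le2$.

Let $v_g$ be the restriction of $\tmu-\mu$ to group $g$. Choosing the best row and sign in each group gives some $\rho\in\F$ with
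\[T(\tmu,\rho)-T(\mu,\rho)\ge\frac12\sum_g\|Hv_g\|_\infty\ge\frac12\sum_g\|v_g\|_2.\]
If $\tmu$ has at most $nL/4$ atoms, then at least half of the groups miss at least $L/2$ of their sources. For these groups, $\|v_g\|_2\ge1/(n\sqrt{2L})$. The error is then at least $1/(4\sqrt{2L})>2\epsilon$, so $\tmu$ is not an $\epsilon$-sparsifier.

{\it The bound $n\epsilon^{-p}$.} Let $L=\lfloor(13\epsilon)^{-p}\rfloor\le n$ and $\Lambda=L^{1/p}\ge2$. The sources and one more point $y_0$ form a set with mutual distances $1$. For each set $A$ of sources with at most one point per group, add a point $y_A$. These added points have mutual distances $1$. The point $y_A$ has distance $\Lambda-1$ from the sources in $A$, and distance $\Lambda$ from $y_0$ and from the other sources. This is a metric.

Put $b=\lceil n/L\rceil/n\in[1/L,2/L]$, and let $\F$ consist of the $n$-samples $\rho_A=(1-b)\delta_{y_0}+b\delta_{y_A}$. Since $\mu(A)\le b$,
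\[T(\mu,\rho_A)=1-b+bL-\frac{|A|}{nL}\big(\Lambda^p-(\Lambda-1)^p\big)\le3.\]
If $\tmu$ has at most $nL/2$ atoms, we can choose $A$ disjoint from its support with $|A|\ge n/2$. Then $T(\tmu,\rho_A)=T(\tmu,\rho_\emptyset)$. However, $\Lambda^p-(\Lambda-1)^p\ge\Lambda^{p-1}$ gives
\[T(\mu,\rho_\emptyset)-T(\mu,\rho_A)\ge\frac1{2\Lambda}>6\epsilon.\]
So $\tmu$ cannot preserve both values within a factor $1\pm\epsilon$.

The two families have sizes $(2L)^n$ and $(L+1)^n$, respectively, as required.
\end{proof}

\subsection{Proof of Proposition \ref{hard}}
\begin{proof}
(a) B\u{a}doiu et al.\ \cite{BCIS05} show that the cost of a minimum bichromatic matching in an $n$-point metric space cannot be approximated within any factor in time $o(n^2)$, even with randomization. Let $\alpha$ and $\beta$ be uniform on the two color classes, each of size $n/2$, and let $W$ be their $1$-Wasserstein distance. Use the point as the first variable and its color as the second. Place the two colors at a distance $\Lambda$ that is at least the diameter. Such a value is found with $\OO(n)$ queries. Then
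\[\hpi-\mu=\tfrac14(\alpha-\beta)\otimes(\delta_0-\delta_1).\]
Transport within each color gives $T_n\le W/2$. Conversely, let $f$ be a $1$-Lipschitz function with $\alpha(f)-\beta(f)=W$, shifted so that $|f|\le\Lambda/2$. The function equal to $f$ on color $0$ and to $-f$ on color $1$ is $1$-Lipschitz. It shows that $T_n\ge W/2$. Hence $T_n=W/2$, and the claim follows.

(b) Let $w_1,\dots,w_K$ be positive integers, and take the two observations $0$ and $w=(w_1,\dots,w_K)$. By symmetry, sending each product atom to a nearest observation, with ties split equally, is a coupling. It is optimal. With $S=\sum_t\pm w_t$ for independent uniform signs, its cost is
\[T_2(w)=\tfrac12\sum_tw_t-\tfrac12\E|S|.\]
Since $S$ is an integer, $\E|S\pm1|=\E|S|+\PP(S=0)$. Appending a variable of weight $1$ therefore gives
\[T_2(w,1)-T_2(w)=\tfrac12-\tfrac12\PP(S=0).\]
Two exact evaluations thus count the partitions of $w$ into two parts of equal sum, which is \#P-hard.
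\end{proof}

\end{document}
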